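# Dodgson's Rule: Relaxations and Rates of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

McCabe-Dansted (2008) proved that three relaxations of Dodgson's rule, DC, DR and D&, approximate the Dodgson score to within $(m-1)!(m-1)e$, where $m$ is the number of alternatives. He deduced that, with $n$ agents under the Impartial Anonymous Culture, they select the wrong winners with probability $O(m^2m!^2/n)$. We sharpen both conclusions under that culture. Put $\nu=n\,m!/(n+m!)$, and let $m\to\infty$ with $n\ge m^{21}$. The DR and D& scores are then exactly the Dodgson scores, except with probability $\exp(-(3+o(1))\nu/m^2)$, and the constant 3 is optimal. Their winners differ from Dodgson's with probability $n^{-1}\exp(-\Theta(\nu/m^2))$. The same holds for DC when $n$ is even. When $n$ is odd, the DC winners differ with probability $\sqrt\nu/n$, up to a factor polynomial in $m$. We also give explicit upper bounds for all $m\ge4$ and all $n$.

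## 1 Introduction

Dodgson's rule is expensive to evaluate. Its winner problem is NP-hard (Bartholdi et al., 1989) and complete for parallel access to NP (Hemaspaandra et al., 1997). Allowing swaps in fractions of a vote removes this difficulty. The resulting rule, due to Fishburn (1977), can be computed by linear programming (Rothe et al., 2003).

McCabe-Dansted (2008) called this rule Dodgson Clone (DC), and added the variants Dodgson Relaxed (DR) and Dodgson Relaxed and Rounded (D&). His main result is that all three scores lie within $(m-1)!(m-1)e$ of the Dodgson score, so that the rules converge to Dodgson's under the Impartial Anonymous Culture (IAC). His bound on the probability of different winners is
$$\frac{m!-2}{n+m!-2}\;m!\,(m-1)^2e .$$
This exceeds 1 until there are more than $m!^2$ agents. We know of no better bound under IAC, and of no lower bound.

More is known for independent agents. McCabe-Dansted, Pritchard and Slinko (2008) and Homan and Hemaspaandra (2009) found that under the Impartial Culture one swap per vote usually suffices. The latter bound the failure probability by $2(m^2-m)e^{-n/8m^2}$. Xia and Zheng (2022) extend this to independent agents who are nearly impartial. Under IAC the agents are dependent, and for $m\ge4$ the rules based on single swaps do not converge to Dodgson's at all (McCabe-Dansted, 2008). In the worst case the score can be approximated within a factor $O(\log m)$ (Caragiannis et al., 2012), but such a guarantee does not say how often the winners agree.

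We show that the rates under IAC are governed by
$$\nu=\frac{n\,m!}{n+m!},$$
which is within a factor of two of $\min(n,m!)$. For DR and D&, and all $m\ge4$, we replace the growing factor $m!(m-1)^2e$ above by $m^6e^{-\nu/m^2}$. In large electorates this factor is doubly exponentially small in $m$. For DC we reduce the bound to $3m^5\sqrt\nu/n$.

Most of the work goes into showing that these rates are the true ones, when $m$ is large and $n\ge m^{21}$ (Theorem 5.5). For the scores we find the exact constant in the exponent. For the upper bound this requires more than one swap per vote. For the lower bound we need many voting situations in which even the rounded relaxation is wrong. We obtain them from a small cutting stock problem, embedded so that it survives random fluctuations in the electorate.

## 2 Preliminaries

There are $m\ge4$ alternatives, $n$ agents and $M=m!$ rankings. A **voting situation** $x$ records the number $x_v$ of agents who submit each ranking $v$. For a set $E$ of rankings, $x(E)=\sum_{v\in E}x_v$. Under **IAC** all $\binom{n+M-1}{M-1}$ voting situations are equally likely, and $\mathbb P$ denotes this distribution.

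Let $n_{ba}$ be the number of agents who rank $b$ above $a$. Put
$$\operatorname{adv}(b,a)=\max(0,n_{ba}-n_{ab}),\qquad F(b,a)=\lceil\operatorname{adv}(b,a)/2\rceil=\max(0,n_{ba}-\lfloor n/2\rfloor).$$
We follow the conventions of McCabe-Dansted (2008). The **Dodgson score** $\mathrm{Sc}_D(a)$ is the least number of swaps of neighbours after which $a$ beats or ties every other alternative. The **Tideman** and **Dodgson Quick** scores are $\mathrm{Sc}_T(a)=\sum_b\operatorname{adv}(b,a)$ and $\mathrm{Sc}_Q(a)=\sum_bF(b,a)$. The relaxed scores are defined in Section 3. The winners of a rule are its alternatives of least score.

**Definition 2.1.** For a rule $X$, let $p_X^{\rm sc}$ be the probability that $\mathrm{Sc}_X(a)\ne\mathrm{Sc}_D(a)$ for some $a$. Let $p_X^{\rm win}$ be the probability that the set of $X$ winners differs from the set of Dodgson winners.

From now on, asymptotic notation refers to $m\to\infty$, uniformly in $n\ge m^{21}$. In this range $\nu\ge m^{21}/2$ once $m$ is large. Bounds stated without asymptotic notation hold for all $m\ge4$ and $n\ge1$, unless we say otherwise.

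For a function $\psi$ on rankings, write
$$\langle\psi\rangle=\frac1M\sum_v\psi(v),\qquad\langle\psi\rangle_x=\frac1n\sum_vx_v\psi(v).$$
Let $s_{cd}(v)$ be $1$ if $v$ ranks $c$ above $d$, and $-1$ otherwise. For distinct $c,d,c',d'$,
$$\langle s_{cd}\rangle=0,\qquad\langle s_{cd}s_{cd'}\rangle=\tfrac13,\qquad\langle s_{cd}s_{c'd'}\rangle=0.\tag{1}$$

We use two standard ways of generating IAC. The first draws the votes from a Pólya urn that starts with one ball per ranking. The second takes independent exponential variables $\Gamma_v$ of mean 1, with sum $\Gamma$, and draws the votes independently with probabilities $\pi_v=\Gamma_v/\Gamma$. Here $\pi$ is independent of $\Gamma$.

**Lemma 2.2.** *For a set $E$ of rankings and $t>0$,*
$$\mathbb P\big(x(E)/n\ge|E|/M+t\big)\le e^{-2\nu t^2}.$$
*This holds for any number $M$ of vote types, with $\nu=nM/(n+M)$.*

*Proof.* The proportion $Y_k$ of balls lying in $E$ after $k$ draws is a martingale. Given the past, its $k$th increment lies in an interval of length $1/(M+k)$. The squares of these lengths sum to at most $n/(M(M+n))$. Since $x(E)-n|E|/M=(M+n)(Y_n-Y_0)$, the Azuma–Hoeffding inequality gives the bound. ∎

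**Lemma 2.3.** *Fix $\sigma,\tau>0$. If $|\psi|\le2$ and $\langle\psi^2\rangle-\langle\psi\rangle^2\le\sigma^2$, then*
$$\mathbb P\big(\langle\psi\rangle_x\ge\langle\psi\rangle+\tau/m\big)\le\exp\Big(-\Big(\frac{\tau^2}{2\sigma^2}-o(1)\Big)\frac{\nu}{m^2}\Big).$$

*Proof.* Subtract a constant so that $\langle\psi\rangle=0$. Put $\xi=\tau/(\sigma^2m)$, $\lambda=\xi\nu/n$ and $y_v=\frac nM(e^{\lambda\psi(v)}-1)$. As $\nu\le\min(n,M)$, both $\lambda$ and $y_v$ are $O(1/m)$. We have
$$\mathbb E\,e^{\lambda n\langle\psi\rangle_x}=\mathbb E\Big(\sum_v\pi_ve^{\lambda\psi(v)}\Big)^n\le\mathbb E\,e^{M\sum\pi_vy_v}\le\mathbb E\,e^{\Gamma\sum\pi_vy_v}=\prod_v\frac1{1-y_v}.$$
The second inequality is Jensen's, given $\pi$. Expanding to second order, the logarithm of the product is
$$(1+o(1))\tfrac12\lambda^2(n+n^2/M)\langle\psi^2\rangle\le(1+o(1))\tfrac12\nu\xi^2\sigma^2.$$
Now apply Markov's inequality. ∎

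## 3 Dodgson Linear Programmes

Fix an alternative $a$. An alternative ranked $j$ places above $a$ in a vote is at **height** $j$. Let $S_j(v)$ be the set of alternatives at heights $1,\dots,j$ in $v$, so that $S_0(v)=\emptyset$. Let $v_i$ be the vote of agent $i$, and let $y_{ij}$ be the fraction of that vote in which $a$ is lifted $j$ places. Consider
$$\min\sum_{i,j}jy_{ij}\quad\text{subject to}\quad y_{ij}\ge0,\quad\sum_jy_{ij}=1,\quad N_c:=\sum_{i,j:\,c\in S_j(v_i)}y_{ij}\ge D_c\quad(c\ne a).$$
With $D_c=\operatorname{adv}(c,a)/2$ the optimum is the **DC score** $\mathrm{Sc}_C(a)$. With $D_c=F(c,a)$ it is the **DR score** $\mathrm{Sc}_R(a)$. The **D& score** is $\mathrm{Sc}_{\&}(a)=\lceil\mathrm{Sc}_R(a)\rceil$. In either programme the integer optimum is $\mathrm{Sc}_D(a)$ (Bartholdi et al., 1989).

The objective equals $\sum_cN_c$, so
$$\mathrm{Sc}_T/2\le\mathrm{Sc}_C\le\mathrm{Sc}_R\le\mathrm{Sc}_{\&}\le\mathrm{Sc}_D,\qquad\mathrm{Sc}_Q\le\mathrm{Sc}_R.$$
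If $n$ is even, every advantage is even, and DC coincides with DR.

Any polynomial bound on the worst-case error will do for our purposes. The usual count of basic variables provides one.

**Lemma 3.1.** $\mathrm{Sc}_D(a)\le\mathrm{Sc}_C(a)+(m-1)^2$.

*Proof.* A basic optimal solution has at most $n+m-1$ positive variables, and each agent accounts for at least one. So at most $m-1$ votes are split. Lifting $a$ to the top of each split vote gives a feasible integer solution, at an extra cost of at most $m-1$ per vote. ∎

The next criterion is that of Homan and Hemaspaandra (2009) and McCabe-Dansted, Pritchard and Slinko (2008). Let $E_{ca}$ be the set of rankings in which $c$ is at height at least 2 above $a$. Then $|E_{ca}|/M=1/2-1/m$.

**Lemma 3.2.** *If each $c\neq a$ is at height 1 in at least $F(c,a)$ votes, then $\mathrm{Sc}_D(a)=\mathrm{Sc}_Q(a)$ and $\mathrm{Sc}_C(a)=\mathrm{Sc}_T(a)/2$. The hypothesis holds if $x(E_{ca})\le n/2$ for all $c$.*

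*Proof.* Lifts of one place can meet every constraint with equality. If $x(E_{ca})\le n/2$, then $F(c,a)\le n_{ca}-x(E_{ca})$, which is the number of votes with $c$ at height 1. ∎

For lower bounds we use duality. Give each $c\ne a$ a price $q_c\ge-1$. Write $q(S)=\sum_{c\in S}q_c$ and
$$\phi(v)=\max_jq(S_j(v)),\qquad\Phi=\sum_c(1+q_c)F(c,a)-\sum_i\phi(v_i).$$
Every feasible solution of the DR programme satisfies
$$\sum_{i,j}jy_{ij}=\Phi+\sum_c(1+q_c)\big(N_c-F(c,a)\big)+\sum_{i,j}y_{ij}\big(\phi(v_i)-q(S_j(v_i))\big),\tag{2}$$
and every term in the last two sums is non-negative.

Our prices are modelled on the divisible case of the cutting stock problem, in which the item sizes are unit fractions (see Nitsche et al., 1998).

**Example 3.3.** Let $m\ge24$. Choose distinct alternatives $a,b,z$. Choose disjoint sets $G_2,G_3,G_5,G_7$ of further alternatives, with $|G_k|=k+1$, and let $G$ be their union. Put $q_b=1$, put $q_c=-1/k$ for $c\in G_k$, and put $q_c=-1$ for all other $c\ne a$. We call the 22 members of $G\cup\{b\}$ **tight**. The alternatives of price $-1$, including $z$, are **slack**.

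**Lemma 3.4.** *With these prices, suppose that $\mathrm{Sc}_R(a)=\Phi$ and $210\Phi\equiv-1\pmod{210}$. Then $\mathrm{Sc}_R(a)<\mathrm{Sc}_{\&}(a)<\mathrm{Sc}_D(a)$.*

*Proof.* We first show that no set $S$ has $|q(S)|=1/210$. Suppose otherwise, and let $i_k=|S\cap G_k|$. Then
$$105i_2+70i_3+42i_5+30i_7\equiv\pm1\pmod{210}.$$
Hence $(i_2,i_3,i_5,i_7)$ is congruent to $(1,1,3,4)$ or $(1,2,2,3)$ modulo $(2,3,5,7)$. The left side is therefore at least 419. This gives $q(S)\le1-419/210$, a contradiction.

By hypothesis, $\mathrm{Sc}_{\&}(a)=\Phi+1/210$. For an integer solution, each non-zero term of the first sum on the right of (2) is at least $1/2$. Each non-zero term of the second equals $|q(S)|$, where $S$ is the difference of two nested sets, and so is at least $2/210$. Thus no integer solution costs $\Phi+1/210$. ∎

## 4 Counting Proofs of Fast Convergence under IAC

For distinct alternatives $a$ and $z$, put $\Delta=\mathrm{Sc}_D(z)-\mathrm{Sc}_D(a)$. Let $V$ be the set of rankings with $z$ first and $a$ last, and let $V'$ be the set with $a$ first and $z$ last. McCabe-Dansted (2008) used the following observation for one ranking and its reverse. The merging of two vote types in Lemma 4.2 is also his device.

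**Lemma 4.1.** *Replacing a vote in $V$ by a vote in $V'$ strictly increases $\Delta$.*

*Proof.* The score of $a$ does not rise, and we claim that it falls if it was positive. Take an optimal collection of lifts. If one of them is in the replaced vote, it is no longer needed. Otherwise $a$ has gained a vote against every alternative, so one lift can be shortened.

By symmetry the score of $z$ does not fall, and it rises unless its new value is zero. If the old score of $a$ is zero, then $a$ strictly beats $z$ after the replacement, so the new score of $z$ is positive. Hence at least one score changes. ∎

**Lemma 4.2.** *For any integer $k$ and distinct alternatives $c,d$,*
$$\mathbb P\big(\Delta=k\text{ and }x(E_{cd})>n/2\big)\le\frac\nu n\,e^{-\nu/m^2}.$$

*Proof.* Pick one ranking from $V$ and one from $V'$, and merge them into a single type. By Lemma 4.1, merging is injective on the situations with $\Delta=k$.

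If $x(E_{cd})>n/2$, the merged situation has more than $n/2$ votes in a fixed set of at most $|E_{cd}|+1$ types. Apply Lemma 2.2 with $M-1$ types and
$$t=\frac12-\frac{|E_{cd}|+1}{M-1}=\frac{M/m-3/2}{M-1}\ge\frac{3M}{4m(M-1)}.$$
With $M-1$ types the parameter $\nu$ is multiplied by at least $(M-1)/M$. So the proportion of such merged situations is at most $e^{-\nu/m^2}$.

Finally, the number of situations with $M-1$ types, divided by the number with $M$ types, is $(M-1)/(n+M-1)\le\nu/n$. ∎

The next lemma uses all of $V$ and $V'$, through a random chain in the manner of Lubell (1966).

**Lemma 4.3.** *For any integer $k$, $\mathbb P(\Delta=k)\le3m\sqrt\nu/n$.*

*Proof.* Let $K=|V|=(m-2)!$. Condition on all the counts outside $V\cup V'$. This fixes $L=x(V\cup V')$. Put $U=x(V')$.

Run independent Pólya urns on $V'$ and $V$. Form $x^{(u)}$ from the fixed votes, the first $u$ draws from $V'$, and the first $L-u$ draws from $V$. Then $x^{(u)}$ has the distribution of $x$ given $U=u$. By Lemma 4.1, at most one of $x^{(0)},\dots,x^{(L)}$ has $\Delta=k$. So the conditional probability that $\Delta=k$ is at most the largest point probability of $U$.

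The point probabilities of $U$ are proportional to $\binom{u+K-1}{K-1}\binom{L-u+K-1}{K-1}$. This is a log-concave beta-binomial distribution, with variance $L(L+2K)/(4(2K+1))$. A log-concave integer variable has all point probabilities at most $2/\sqrt{1+4\operatorname{Var}}$ (Bobkov et al., 2022, Theorem 1.1). Hence
$$\mathbb P(\Delta=k)\le\mathbb E\,\frac{2\sqrt{2K+1}}{\sqrt{(L+1)(L+2K-1)}}.$$

There are $\binom{l+2K-1}{2K-1}\binom{n-l+M-2K-1}{M-2K-1}$ situations with $L=l$. Dividing the first factor by $l+2K-1$ gives $\binom{l+2K-2}{2K-2}/(2K-1)$. Dividing it by $l+1$ gives $\binom{l+2K-1}{2K-2}/(2K-1)$. By Vandermonde's identity,
$$\mathbb E\frac1{L+2K-1}=\frac{M-1}{(2K-1)(n+M-1)},\qquad\mathbb E\frac1{L+1}\le\frac{M-1}{(2K-1)(n+1)}.$$
Since $K\ge2$, the Cauchy–Schwarz inequality yields
$$\mathbb P(\Delta=k)\le\frac{2\sqrt{2K+1}}{2K-1}\cdot\frac{M}{\sqrt{n(n+M)}}\le3\sqrt{\frac MK}\,\frac{\sqrt\nu}{n}\le\frac{3m\sqrt\nu}{n}.\qquad∎$$

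**Theorem 4.4.** *Under IAC, for all $m\ge4$, all $n\ge1$ and $X\in\{R,\&\}$,*
$$p_X^{\rm sc}\le m^2e^{-2\nu/m^2},\qquad p_X^{\rm win}\le\frac{m!}{n+m!}\,m^6e^{-\nu/m^2},\qquad p_C^{\rm win}\le\frac{3m^5\sqrt\nu}{n}.$$

*Proof.* By Lemma 3.2, the $X$ scores are all correct unless $x(E_{cd})>n/2$ for some $c,d$. Lemma 2.2 with $t=1/m$ gives the first bound.

Suppose that one of the three relaxed rules has the wrong set of winners. Then there are distinct $a$ and $z$ such that $a$ is a Dodgson winner and $z$ wins under that rule. Lemma 3.1 gives $0\le\Delta\le(m-1)^2$. There are at most $m^4$ choices of $a$, $z$ and the value of $\Delta$. Summing Lemma 4.3 over these choices gives the third bound. Summing Lemma 4.2 over them and over $c,d$ gives the second. ∎

For example, take seven alternatives and a million agents. The earlier bound exceeds 1, whereas $p_R^{\rm win}\le p_R^{\rm sc}<10^{-87}$.

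The constant 2 in the first bound is not the best one. The likeliest way for Lemma 3.2 to fail involves $a$ losing to almost every alternative. But in that case a lift of two places seldom wastes a swap.

**Theorem 4.5.** *Under IAC, as $m\to\infty$ with $n\ge m^{21}$,*
$$p_{\&}^{\rm sc}\le p_R^{\rm sc}\le p_Q^{\rm sc}\le\exp\big(-(3-o(1))\nu/m^2\big).$$

*Proof.* Only the last inequality needs proof. Fix $a$ and $0<\epsilon<1/10$. Put $k=\lceil100/\epsilon^2\rceil$ and $\zeta=\epsilon/(20k)$. Let
$$\bar s=\frac1{m-1}\sum_{c\ne a}s_{ca},\qquad u=m\langle\bar s\rangle_x,\qquad u_c=m\langle s_{ca}-\bar s\rangle_x.$$
Then $F(c,a)=\lceil\frac n{2m}\max(0,u+u_c)\rceil$. By (1), $\bar s$ has variance $\frac13+\frac2{3(m-1)}$. The functions $s_{ca}-\bar s$ have variance at most $2/3$ and are negatively correlated.

We claim that the following all hold, except with probability $\exp(-(3-3\epsilon-o(1))\nu/m^2)$.

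1. We have $u\le3/2$, and $u_c\le2-\epsilon$ for every $c$.
2. The set $H=\{c:|u_c|>\epsilon/4\}$ has fewer than $2k$ members.
3. Each $c\neq a$ occupies each of heights 1 and 2 in at least $(1-\zeta)n/m$ votes. Each ordered pair occupies heights 1 and 2 in at most $\zeta n/m$ votes.

We apply Lemma 2.3 to each condition. In the first, the constants $\tau^2/(2\sigma^2)$ may be taken to be $2.25/0.7>3$ and $\frac34(2-\epsilon)^2\ge3-3\epsilon$. If the second fails, some $k$ of the $u_c$ have an average exceeding $\epsilon/4$ in absolute value. The corresponding average of functions has variance at most $2/(3k)$, giving the constant $3k\epsilon^2/64>3$. In the third, the indicators have means $1/m$, $1/m-O(m^{-2})$ and $O(m^{-2})$. Their variances tend to zero, so any fixed constant is available. The union bound costs a factor $m^{O(k)}$, which is absorbed because $\nu/m^2\ge m^{19}/2$. This proves the claim.

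Assume the three conditions. If $u\le\epsilon/2$, then every $F(c,a)$ is at most $(1-\epsilon/4)n/m+1$, and Lemma 3.2 gives $\mathrm{Sc}_D(a)=\mathrm{Sc}_Q(a)$. If $u>\epsilon/2$, then
$$\frac{\epsilon n}{8m}\le F(c,a)\le\frac{0.8n}{m}\quad(c\notin H),\qquad F(d,a)\le\frac{1.8n}{m}\quad(d\in H).$$

For $d\in H$, consider the votes in which $d$ is at height 1, or is at height 2 with a non-member of $H$ at height 1. There are at least $(2-2\zeta-2k\zeta)n/m\ge1.8n/m$ of them. These sets of votes are disjoint for different $d$. Lift $a$ just past $d$ in $F(d,a)$ of them.

So far each $c\notin H$ has been passed at most $2k\zeta n/m\le F(c,a)$ times, always at height 1. It is at height 1 in at least $F(c,a)$ votes, so single swaps in untouched votes can bring its total to $F(c,a)$. Every alternative has now been passed exactly as often as required, and again $\mathrm{Sc}_D(a)=\mathrm{Sc}_Q(a)$.

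Sum over $a$ and let $\epsilon\to0$. ∎

## 5 Limits to the Rate of Convergence

Each lower bound is obtained in the same way. We choose a distribution on rankings that is close to uniform, and count the voting situations that resemble it. We then change a few votes to obtain an exact congruence or an exact tie. The first lemma is a change of measure, as is usual for large deviations.

**Lemma 5.1.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $f=1+g$, where $\langle g\rangle=0$ and $\gamma=\max|g|\le1/2$. Let $\Psi$ be a set of functions with $|\psi|\le1$. Let $0<\delta\le1$, and suppose that $\epsilon=4|\Psi|e^{-\kappa_0\nu\delta^2}<1$. Then the set*
$$A=\{x:|\langle\psi\rangle_x-\langle f\psi\rangle|\le\delta\text{ for all }\psi\in\Psi\}$$
*satisfies*
$$\ln\frac1{\mathbb P(A)}\le\frac{(1+O(\gamma))\,\nu\langle g^2\rangle/2+\ln2}{1-\epsilon}.$$

*Proof.* Put $h=\ln f$, $\alpha=\nu/M$ and $\beta=\nu/n$, so that $\alpha+\beta=1$. Let $\pi^{(t)}$ be the probability vector proportional to $\Gamma_ve^{th(v)}$. Define a new distribution $\mathbb Q$ by giving the exponential variable $\Gamma_v$ mean $e^{\alpha h(v)}$, and drawing the votes from $\pi^{(\beta)}$.

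Under $\mathbb Q$, the variables $\Gamma'_v=\Gamma_ve^{\beta h(v)}$ are independent exponentials with means $f(v)\le3/2$. The $\pi^{(\beta)}$-mean of $\psi$ exceeds $\langle f\psi\rangle+\delta/2$ exactly when
$$\sum_v\Gamma'_v\big(\psi(v)-\langle f\psi\rangle-\delta/2\big)>0.$$
This sum has mean $-M\delta/2$. By Bernstein's inequality for sub-exponential variables, it is positive with probability at most $e^{-\kappa_0M\delta^2}$, for an absolute $\kappa_0\le1/8$. By Hoeffding's inequality, $\langle\psi\rangle_x$ exceeds its $\pi^{(\beta)}$-mean by $\delta/2$ with probability at most $e^{-n\delta^2/8}$. The same bounds apply to $-\psi$, so $\mathbb Q(A)\ge1-\epsilon$.

We next bound the relative entropy $I$ of $\mathbb Q$ with respect to $\mathbb P$, on the space of the $\Gamma_v$ and the votes. The $\Gamma_v$ contribute
$$\sum_v\big(e^{\alpha h(v)}-1-\alpha h(v)\big)=(1+O(\gamma))\,M\alpha^2\langle g^2\rangle/2.$$
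Each vote contributes the $\mathbb Q$-expectation of $\int_0^\beta t\operatorname{Var}_{\pi^{(t)}}(h)\,dt$. The vector $\pi^{(t)}$ is within a factor $1+O(\gamma)$ of the normalisation of the identically distributed variables $\Gamma_ve^{-\alpha h(v)}$. Hence $\mathbb E_{\mathbb Q}\,\pi^{(t)}_v=(1+O(\gamma))/M$, and each vote contributes at most $(1+O(\gamma))\beta^2\langle g^2\rangle/2$.

As $M\alpha^2+n\beta^2=\nu$, we get $I\le(1+O(\gamma))\nu\langle g^2\rangle/2$. The data processing inequality gives $I\ge\mathbb Q(A)\ln(1/\mathbb P(A))-\ln2$, and the lemma follows. ∎

We now construct suitable functions $f$. The proof separates the pairwise comparisons into transitive and cyclic parts, a decomposition used for the Impartial Culture by Harrison-Trainor (2020).

**Lemma 5.2.** *Let $\mathcal C$ be a set of at most 24 alternatives, and let $0<\eta\le1/m$. For each $c\in\mathcal C$ take a number $\rho_c=O(\eta)$. For each pair in $\mathcal C$, in one chosen order $(c,d)$, take a function $\sigma_{cd}$ on rankings, possibly constant, with $\langle|\sigma_{cd}|\rangle=O(\eta)$. For large $m$ there is $f=1+g$, with $\langle g\rangle=0$ and $\max|g|=O(\eta)$, such that*
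$$\langle fs_{cd}\rangle=\langle f\sigma_{cd}\rangle\ \text{ for each chosen pair},\qquad\langle fs_{cd}\rangle=\rho_c\ \text{ for }c\in\mathcal C,\ d\notin\mathcal C,$$
$$\langle g^2\rangle=3\sum_c\rho_c^2+3\sum_{(c,d)}\big(\langle\sigma_{cd}\rangle-\rho_c+\rho_d\big)^2+O(\eta^2/m).\tag{3}$$

*Proof.* Let $r_c$ be the average of $s_{cd}$ over $d\notin\mathcal C$. For each chosen pair, let $t_{cd}=s_{cd}-r_c+r_d$. By (1), the functions $r_c$ and $t_{cd}$ have mean zero and Gram matrix $\frac13\mathrm{Id}+O(1/m)$. We seek $g$ in their span with
$$\langle gr_c\rangle=\rho_c,\qquad\langle gt_{cd}\rangle-\langle g\sigma_{cd}\rangle=\langle\sigma_{cd}\rangle-\rho_c+\rho_d.$$
This system has bounded size, and its matrix is also $\frac13\mathrm{Id}+O(1/m)$. So it has a solution, whose coefficients are three times the right sides, up to $O(\eta/m)$. This gives (3) and the bound on $g$.

The equations imply $\langle fs_{cd}\rangle=\langle f\sigma_{cd}\rangle$ for the chosen pairs. Finally, $g$ is unchanged by permuting the alternatives outside $\mathcal C$. Hence $\langle fs_{cd}\rangle=\langle gr_c\rangle=\rho_c$ for $d\notin\mathcal C$. ∎

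**Lemma 5.3.** *Let $V$ and $V'$ be any disjoint sets of $K$ rankings each, and let $\kappa\ge0$. Let $A$ be a set of situations in each of which $u=x(V)$ and $u'=x(V')$ satisfy*
$$u,u'\ge\frac{nK}{4M},\qquad u'+1-u\le\kappa u.$$
*Let $A'$ consist of all situations obtained from members of $A$ by replacing a vote in $V$ with one in $V'$. Then $|A'|\ge e^{-4\kappa\nu/n}|A|$.*

*Proof.* Let each $x\in A$ share out one unit of weight. It gives $\frac{x_v}{u}\cdot\frac{x_{v'}+1}{K+u'}$ to the situation obtained by replacing $v$ with $v'$. All predecessors of a situation $y$ have the same $u$ and $u'$. So $y$ receives at most
$$\sum_{v\in V,\,v'\in V'}\frac{(y_v+1)y_{v'}}{u(K+u')}=1+\frac{(K-1)(u'+1-u)}{u(K+u')}\le1+\frac{\kappa K}{K+u'}\le1+\frac{4\kappa\nu}{n}.\qquad∎$$

We return to the prices of Example 3.3, and define a **reference lift** for each ranking $v$. Suppose that $b$ is at height $j$. We lift $a$ just past $b$ in the whole vote if $q(S_j(v))>0$, and in a fraction $m^{-1/2}$ of the vote if $q(S_j(v))=0$. In all other cases, including when $b$ is below $a$, we do not lift. Since $b$ has the only positive price, every lift used attains $\phi(v)$, and this includes the lifts of length zero.

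Let $w_c(v)$ be the fraction of the vote in which $a$ passes $c$, and let $w=\sum_cw_c$. A non-zero lift requires $j\le8$, so $w\le8$. The case $j=1$ occurs in a proportion $1/m$ of the rankings. The case $j=2$, with a slack alternative at height 1, contributes $O(m^{-3/2})$ to $\langle w\rangle$. Every other case has both $b$ and a member of $G$ within eight places of $a$. Therefore
$$\langle w_b\rangle=\frac{1+o(1)}m,\qquad\langle w\rangle=\frac{1+o(1)}m,\qquad\langle w_c\rangle=O(m^{-2})\quad(c\in G).\tag{4}$$

A **prefix class** is the set of rankings that begin with a given sequence of at most nine alternatives. It contains a proportion at least $m^{-9}$ of all rankings. Let $\Psi_0$ consist of:

- all the $s_{cd}$ and $w_c$, and $w/8$;
- the indicators of the prefix classes;
- for each $c,d$, the indicator that $c$ is immediately above $d$.

Then $|\Psi_0|=O(m^9)$. We say that $x$ is **near** $f$ if $\langle\psi\rangle_x=\langle f\psi\rangle+O(m^{-10})$ for all $\psi\in\Psi_0$. Replacing $O(nm^{-10})$ votes preserves nearness, with a larger implied constant. We enlarge the constant only twice.

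**Lemma 5.4.** *Let $f=1+g$, with $\langle g\rangle=0$ and $\max|g|=O(1/m)$. Suppose that*
$$\langle fs_{ca}\rangle=2\langle fw_c\rangle\ \text{ for tight }c,\qquad\langle fs_{ac}\rangle\ge m^{-2}\ \text{ for slack }c.$$
*Then there is a set of situations near $f$, of probability at least $\exp(-(1+o(1))\nu\langle g^2\rangle/2-O(1))$, in which*
$$\mathrm{Sc}_R(a)<\mathrm{Sc}_{\&}(a)<\mathrm{Sc}_D(a)\quad\text{and}\quad\mathrm{Sc}_R(a)=n\langle fw\rangle+O(nm^{-10}).$$

*Proof.* Let $x$ be near $f$. We first show that $\mathrm{Sc}_R(a)=\Phi$. For slack $c$ we have $F(c,a)=0$. For tight $c$, the reference lifts give
$$N_c=n\langle w_c\rangle_x=n_{ca}-n/2+O(nm^{-10}).$$

We correct the errors using 22 prefix classes. One begins $b,z,a$. For each $k$ and each $c\in G_k$, another begins with $b$, then $G_k\setminus\{c\}$ in a fixed order, then $a$. In these classes the lift past $b$ has total price zero, so the reference lift uses a fraction $m^{-1/2}$ of each vote. Each class holds at least $nm^{-9}/2$ votes. Its total lifted fraction can therefore be raised or lowered by up to $nm^{-9.5}/2$.

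Every tight $c$ is passed in one of these classes, so $N_c\ge nm^{-9.5}/2$. It follows that $F(c,a)>0$ and $N_c=F(c,a)+O(nm^{-10})$.

On the tight coordinates, the 22 adjustments act by the indicator vectors of $\{b\}$ and of the sets $\{b\}\cup(G_k\setminus\{c\})$. These form a basis of $\mathbb R^{22}$ that does not depend on $m$. So adjustments of size $O(nm^{-10})$, which are within the available range, make $N_c=F(c,a)$ for all tight $c$. Both non-negative sums in (2) now vanish. Hence $\mathrm{Sc}_R(a)=\Phi=n\langle fw\rangle+O(nm^{-10})$.

It remains to arrange the congruence of Lemma 3.4. Apply Lemma 5.1 with $\Psi_0$ and $\delta=m^{-10}$. Since $\nu\delta^2\ge m/2$, we have $\epsilon=o(1)$, and the resulting set $A$ has the required probability.

Choose $c_k\in G_k$ for each $k$. Let $V$ be the prefix class beginning $a,c_2,c_3,c_5,c_7$, and let $V'$ be the one beginning $c_2,c_3,c_5,c_7,a$. The function $\phi$ vanishes on both. Near $f$, moving a vote from $V$ to $V'$ raises each $F(c_k,a)$ by one and changes no other $F(c,a)$. It therefore raises $\Phi$ by
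$$4-\tfrac12-\tfrac13-\tfrac15-\tfrac17=4-\tfrac{247}{210}.$$
As 247 is coprime to 210, each $x\in A$ has a number $j\le209$ such that any $j$ of these moves make $210\Phi\equiv-1\pmod{210}$.

Keep the situations with the commonest $j$, and apply Lemma 5.3 $j$ times with $\kappa=1$. Its hypotheses hold because, near $f$, a prefix class of size $K$ holds $(1+o(1))nK/M$ votes. We lose only a constant factor in probability. Lemma 3.4 applies to all the resulting situations. ∎

We can now prove our main result.

**Theorem 5.5.** *Under IAC, let $m\to\infty$. The following hold uniformly in $n\ge m^{21}$. If $X$ is DR or D&, or if $X$ is DC and $n$ is even, then*
$$p_X^{\rm sc}=\exp\Big(-(3+o(1))\frac{\nu}{m^2}\Big),\qquad p_X^{\rm win}=\frac1n\exp\Big(-\Theta\Big(\frac{\nu}{m^2}\Big)\Big).$$
*If $n$ is odd, then*
$$m^{-O(1)}\frac{\sqrt\nu}{n}\le p_C^{\rm win}\le3m^5\frac{\sqrt\nu}{n}.$$

*Proof.* DC equals DR for even $n$. The upper bounds follow from Theorems 4.4 and 4.5, since $m^6\nu\le e^{\nu/(2m^2)}$ in this range. We prove the three lower bounds.

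*Scores.* Apply Lemma 5.2 to $\mathcal C=G\cup\{a,b,z\}$ with $\eta=1/m$. Take

- $\sigma_{ca}=2w_c$ for tight $c$;
- $\rho_a=\sigma_{az}=m^{-2}$;
- $\rho_b=1/m$, and $\sigma_{bc}=1/m$ for $c\in G\cup\{z\}$;
- zero for all remaining data.

By (4), the term for $\rho_b$ and the term for $(b,a)$ each contribute $(3+o(1))/m^2$ to (3). The rest contribute $o(m^{-2})$. Thus $\langle g^2\rangle=(6+o(1))/m^2$, and Lemma 5.4 gives
$$p_R^{\rm sc}\ge p_{\&}^{\rm sc}\ge\exp\big(-(3+o(1))\nu/m^2\big).$$

*Winners of DR and D&.* Use the same $\mathcal C$ and $\eta$, and arrange the tight alternatives in a cycle. Take

- $\sigma_{ca}=2w_c$ for tight $c$;
- $\sigma_{cz}=2w/23$ for each of the 23 alternatives $c\in\mathcal C\setminus\{z\}$;
- $\sigma_{cd}=10/m$ when $d$ follows $c$ in the cycle, and zero for the other tight pairs;
- $\rho_c=1/m$ for all $c\in\mathcal C$.

Lemma 5.4 applies to the resulting $f$, and gives a set $A$ of probability at least $\exp(-O(\nu/m^2))$.

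In any situation near $f$, the alternative $z$ loses only to the other members of $\mathcal C$. For each of these, $F(c,z)=n\langle fw\rangle/23+O(nm^{-10})$. Each is immediately above $z$ in $(1+o(1))n/m$ votes. By Lemma 3.2,
$$\mathrm{Sc}_R(z)=\mathrm{Sc}_D(z)=\mathrm{Sc}_Q(z)=n\langle fw\rangle+O(nm^{-10})=(1+o(1))n/m.$$
Every alternative other than $a$ and $z$ has $\mathrm{Sc}_T/2\ge(5-o(1))n/m$, so it wins under none of the rules.

Let $V$ and $V'$ be the prefix classes beginning $a,z,b$ and $a,b,z$. Moving a vote from $V$ to $V'$ leaves the programme for $a$ unchanged and raises $\mathrm{Sc}_Q(z)$ by one. The reverse move lowers it by one. For each $x\in A$, we can therefore make $\mathrm{Sc}_D(z)=\mathrm{Sc}_{\&}(a)$ by $O(nm^{-10})$ moves in one direction.

The signed number of moves takes fewer than $n$ values. Keep the situations with the commonest value, and apply Lemma 5.3 repeatedly with $\kappa=1$. The resulting situations have probability at least
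$$\frac{\mathbb P(A)}{n}\,e^{-O(\nu m^{-10})}\ge\frac1n\,e^{-O(\nu/m^2)}.$$
In each of them, $z$ is the only Dodgson winner, $a$ is the only DR winner, and the D& winners are $a$ and $z$.

*Winners of DC, for odd $n$.* Put $\eta=B\sqrt{(\ln m)/\nu}$, where $B$ is a large constant, and put $\delta=\eta/100$. Then $\eta=o(1/m)$ and $\delta n\to\infty$. Apply Lemma 5.2 to four alternatives $a,z,c,d$, with every $\rho$ equal to $10\eta$ and
$$\sigma_{ca}=2\eta,\qquad\sigma_{az}=\sigma_{dz}=\eta,\qquad\sigma_{zc}=\sigma_{ad}=10\eta,\qquad\sigma_{cd}=0.$$
Let $V$ and $V'$ be the sets of rankings in which these four have relative order $c,a,z,d$ and $a,c,z,d$ respectively. Let $\Psi$ consist of all the pairwise comparison functions, the indicators that one alternative is immediately above another, and the indicators of $V$ and $V'$. For large $B$ we have $\epsilon\le1/2$ in Lemma 5.1, and so $\mathbb P(A)\ge m^{-O(1)}$.

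Consider any situation whose statistics in $\Psi$ are within $5\delta$ of their targets. There $a$ loses only to $c$, and $z$ loses only to $a$ and $d$. Lemma 3.2 applies to both $a$ and $z$. All non-zero advantages are odd, so
$$\mathrm{Sc}_C(a)=\tfrac12\mathrm{Sc}_T(a),\quad\mathrm{Sc}_D(a)=\mathrm{Sc}_C(a)+\tfrac12,\qquad\mathrm{Sc}_C(z)=\tfrac12\mathrm{Sc}_T(z),\quad\mathrm{Sc}_D(z)=\mathrm{Sc}_C(z)+1.$$
These scores are below $2\eta n$. Every other alternative has DC score above $4\eta n$.

On $A$, the difference $\mathrm{Sc}_T(a)-\mathrm{Sc}_T(z)$ is odd and has absolute value at most $3\delta n$. A move from $V$ to $V'$ lowers it by two, and the reverse move raises it by two. So at most $2\delta n$ moves make it equal to 1, and the statistics stay within $5\delta$ of their targets throughout. At that point $z$ is the only DC winner, while $a$ and $z$ are both Dodgson winners.

The signed number of moves takes $O(\eta n)$ values, and we keep the commonest. Throughout, $x(V)$ and $x(V')$ are $n/24+O(\eta n)$, so Lemma 5.3 applies with $\kappa=O(\eta)$. Hence
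$$p_C^{\rm win}\ge\frac{\mathbb P(A)}{O(\eta n)}\,e^{-O(\eta^2\nu)}\ge m^{-O(1)}\frac{\sqrt\nu}{n}.\qquad∎$$

**Corollary 5.6.** *Fix a sufficiently large $m$ and let $n\to\infty$ under IAC. For DR and D&, both the lower and upper limits of $n\,p_X^{\rm win}$ are $\exp(-\Theta(m!/m^2))$, with absolute implied constants. The probability that some D& score is wrong stays bounded away from zero.*

*Proof.* Apply Theorem 5.5, noting that $\nu\to m!$. ∎

## 6 Conclusion

Under IAC, with a fixed and sufficiently large number of alternatives, the order $1/n$ in McCabe-Dansted's convergence theorem is correct, even for D&. Its dependence on $m$ was far from the truth. For DR and D&, the coefficient of $1/n$ is $\exp(-\Theta(m!/m^2))$ rather than about $m^2m!^2$. By Theorem 4.4, a number of agents of order $m^2\ln m$ already makes it likely that all their scores are exact.

The results also separate the three relaxations. With an odd number of agents, DC ignores the half swap lost in each pairwise defeat. Its coefficient of $1/n$ is then $\sqrt{m!}$, up to a polynomial factor. This is the cost of its resistance to cloning the electorate. Rounding DR up to D&, on the other hand, does not change the leading term in the exponent for the scores.

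Our lower bounds need $m$ large and $n\ge m^{21}$, and we have not tried to reduce either threshold. We have determined the constant in the exponent for the scores, but not for the winners. Finding the latter would require the likeliest way of giving every competing alternative a large score.
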